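# Embedding Point Clouds Below the √n Barrier Using Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from point clouds requires a feature map that ignores the order of the points. The *distortion* of such a map measures how faithfully it represents the optimal matching distance. For clouds of $n$ points, the best published guarantee is $O(n^2)$. It is obtained by sorting one-dimensional projections, and no choice of projections can do better than $\Omega(\sqrt n)$. We show that this barrier belongs to sorting and not to the problem. In every dimension, there is a permutation-invariant feature map into Hilbert space with distortion $O(n^{1/4}\log^{5/4}n)$ for the 2-Wasserstein distance. The construction uses the orbit-averaged Gaussian kernel to draw a random reference cloud, and then linearises optimal transport around that reference. For the bottleneck distance, the same kernel gives distortion $O(\sqrt n\log n)$, which is optimal up to the logarithm. Both bounds extend to persistence diagrams.

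## 1 Introduction

Many inputs in machine learning are unordered collections of vectors, such as the atoms of a molecule, the returns of a laser scan, or the node features in a graph neighbourhood. Two such inputs are naturally compared by matching their points. Most algorithms for regression, clustering and retrieval instead expect vectors in a Hilbert space.

A permutation-invariant feature map connects the two settings, and its distortion is the factor by which Euclidean guarantees deteriorate when they are transferred to the matching distance. Sum pooling has infinite distortion [2]. Sorting one-dimensional projections has finite distortion, but Dym et al. [12] proved that it is always at least of order $\sqrt n$. This leaves open whether *any* feature map can do better than $\sqrt n$. We show that one can, by a polynomial factor.

Our starting point is the invariant kernel that Brown, Cioba and Bogunovic [8] use for Bayesian optimisation. They average a kernel over a group, so that an observation at one input informs the model about its whole orbit. We read the averaged Gaussian kernel as the law of a noisy, unlabelled copy of the input. Nearby clouds produce almost the same law, so the copy can serve as a shared reference, and the remaining features can be adapted to it. This removes the need for one set of projections to suit every cloud.

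### 1.1 Related work

**Invariant kernels.** Orbit averaging goes back to [13, 16], and [8] quantifies its benefit in bandit optimisation. Inner products between square roots of densities are the Bhattacharyya kernels of [15]. Agarwal, Regev and Tang [1] embed flat tori using square roots of periodised Gaussians, which is the analogue for lattices of the first layer of our kernel.

**Sorting-based embeddings.** These were introduced in [5], and are closely related to sliced Wasserstein kernels [10]. The closest work to ours is [12]. It constructs projections with distortion $O(n^2)$ in every dimension, and proves the $\Omega(\sqrt n)$ lower bound for all projections when $d\ge2$.

**Distortion of orbit spaces.** The general problem is studied in [9, 7]. The bound recorded in [7] for an arbitrary finite group is polynomial in the group order, which here is $n!$. For $d\ge3$, the optimal distortion tends to infinity with $n$ [4, 9]. Anderson [3] transfers distortion bounds between diagonal powers of a representation. Our reduction of the dimension uses only the Johnson–Lindenstrauss argument [11].

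**Linearised optimal transport.** Linearisation around a fixed reference measure is a standard technique [20], and the comparison of $W_2$ with a weighted negative Sobolev norm is classical [19]. We also use two known estimates, and prove the versions that we need. Heat flow converts $W_2$ bounds into Hellinger bounds [17], and $W_2^2$ is witnessed by a function with bounded Hessian [18]. To our knowledge, their combination with a random, input-dependent reference is new.

**Convex clustering.** To combine scales we use one-dimensional convex clustering, whose clusters are known never to split [14]. Its residual is the soft rank of [6].

### 1.2 Contributions

- We construct a permutation-invariant feature map with distortion $O(n^{1/4}\log^{5/4}n)$ in every dimension. Hence every sorting-based embedding is polynomially suboptimal when $d\ge2$.
- We reduce the embedding problem to a single scale, at a cost of $O(\sqrt{\log n})$. No assumption on diameter, separation or numerical precision is needed.
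- We determine the optimal distortion for the bottleneck distance up to a factor of $O(\log n)$, both for point clouds and for persistence diagrams.

## 2 Problem statement

A cloud is a tuple $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, where $n\ge2$. We allow $d=\infty$, meaning that the points lie in $\ell^2$. We write $|\cdot|$ for the Euclidean norm and $\|X\|^2=\sum_i|x_i|^2$. The group $G=S_n$ acts by relabelling the points. The 2-Wasserstein and bottleneck distances are

$$
W_2(X,X')=\min_{\sigma\in G}\|X-\sigma X'\|,\qquad W_\infty(X,X')=\min_{\sigma\in G}\max_i|x_i-x'_{\sigma(i)}|.
$$

They satisfy $W_\infty\le W_2\le\sqrt n\,W_\infty$. An invariant map $F$ into a Hilbert space has *distortion* at most $D$ for $W_p$ if, after rescaling,

$$
W_p(X,X')/D\le\|F(X)-F(X')\|\le W_p(X,X')\quad\text{for all }X,X'.
$$

Throughout, $C$ denotes an absolute constant that may change between occurrences.

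We build our kernel in a finite dimension $m$, which will be $O(\log n)$. Let $\gamma_u$ be the density of $\mathcal N(0,uI_m)$, and set $\tau^2=1/(8m)$. Following [8], we symmetrise the Gaussian kernel:

$$
k(X,Y)=\prod_{i=1}^n\gamma_{\tau^2}(y_i-x_i),\qquad k_G(X,Y)=\frac1{|G|}\sum_{\sigma\in G}k(\sigma X,Y).
$$

The kernel $k_G$ is *totally invariant*, meaning that it is invariant in each argument separately.

**Proposition 1 (The invariant kernel as a stable law).** *The function $k_G(X,\cdot)$ is a probability density. If $Z$ is standard Gaussian in $(\mathbb R^m)^n$ and $g\ge0$ is measurable and invariant, then*

$$
\int g(Y)\,k_G(X,Y)\,dY=\mathbb E\,g(X+\tau Z).\tag{1}
$$

*Moreover,*

$$
\int\sqrt{k_G(X,Y)\,k_G(X',Y)}\,dY\ge e^{-mW_2(X,X')^2}.\tag{2}
$$

*Proof.* See Appendix A.1.

## 3 Distortion bounds for invariant feature maps

We first construct a kernel that separates clouds at one scale, and then extend it to all scales.

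### 3.1 A kernel with a random reference cloud

Define the smoothed cloud $\rho_X^u(z)=\sum_i\gamma_u(z-x_i)$, which has total mass $n$, and write $\rho_X=\rho_X^1$. Fine structure is compared by

$$
h(X,X')^2=\int_0^1\sqrt u\,\Big\|\sqrt{\rho^u_X}-\sqrt{\rho^u_{X'}}\Big\|_{L^2}^2\,du.
$$

Let $\mathcal T$ be the vector space of functions $\mathbb R^m\to\mathbb R$ with Lipschitz gradient. Given a reference cloud $Y$, coarse structure is compared by

$$
s_Y(X,X')=\sup\Big\{\int\varphi\,(\rho_{X'}-\rho_X)\;:\;\varphi\in\mathcal T,\ \int|\nabla\varphi|^2\rho_Y\le1\Big\}.
$$

This is the linearised cost of transporting $\rho_X$ to $\rho_{X'}$ through the medium $\rho_Y$. Our kernel is

$$
K(X,X')=e^{-m\,h(X,X')^2}\int\sqrt{k_G(X,Y)\,k_G(X',Y)}\;e^{-s_Y(X,X')^2}\,dY.\tag{3}
$$

**Proposition 2 (Guarantees at one scale).** *The kernel $K$ is positive semidefinite and totally invariant, and $K(X,X)=1$. Let $r=\tau\big(\sqrt m+\sqrt{2\log(16n)}\big)$. Then:*

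1. *$1-K(X,X')\le13\,m\,W_2(X,X')^2$ for all $X,X'$;*
2. *$K(X,X')\le3/5$ if $W_2(X,X')\ge16(nm)^{1/4}$;*
3. *$K(X,X')\le3/5$ if $W_\infty(X,X')\ge3r$.*

*Proof.* See Appendix A.2.

The exponent $1/4$ has a short explanation. Two clouds at distance $W$ are separated by a potential $\varphi$ whose sums over the two clouds differ by at least $W^2/4$. Its squared gradients sum to at most $W^2$ on $X$, and its gradient is 1-Lipschitz. Replacing $X$ by the smoothed reference therefore raises the energy only to $O(W^2+nm)$. The signal exceeds the square root of the energy once $W^2$ is of order $\sqrt{nm}$.

### 3.2 Upper bounds on distortion

Concatenating rescaled copies of a feature map would give an unbounded Lipschitz constant. The next result avoids this by sending each scale only its own part of the input.

**Proposition 3 (From one scale to all scales).** *Let $p\in\{2,\infty\}$ and $D\ge1$. Let $\Psi$ map $(\mathbb R^m)^n$ to a Hilbert space and be 1-Lipschitz for $W_2$. Suppose that $\|\Psi(X)-\Psi(X')\|\ge1/D$ whenever $W_p(X,X')\ge1$. Then there is an invariant map $F$ into a Hilbert space with*

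$$
\frac{W_p(X,X')}{8D\sqrt{1+L}}\le\|F(X)-F(X')\|\le W_2(X,X'),\qquad L=\big\lceil\log_2(4n^{3/2}m^{1/2})\big\rceil.
$$

*Proof.* See Appendix A.3.

**Theorem 1 (Upper bound for the 2-Wasserstein distance).** *For every $n\ge2$ and $1\le d\le\infty$, there is an invariant map from $(\mathbb R^d)^n$ to a Hilbert space whose distortion for $W_2$ is at most*

$$
C\,n^{1/4}\,\min\{d,\log n\}^{3/4}\sqrt{\log n}.
$$

*Proof.* See Appendix A.4.

In fixed dimension the bound is $O(n^{1/4}\sqrt{\log n})$. Together with the lower bound of [12], it shows that for $d\ge2$ every sorting-based embedding is worse than optimal by a factor of at least $n^{1/4-o(1)}$.

### 3.3 Lower bounds on distortion

For the bottleneck distance, the same construction has the optimal exponent.

**Theorem 2 (Nearly matching bounds for the bottleneck distance).** *For every $n\ge2$ and $1\le d\le\infty$, the least distortion for $W_\infty$ of an invariant map from $(\mathbb R^d)^n$ to a Hilbert space lies between $\sqrt n$ and $C\sqrt n\log n$.*

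*Proof.* See Appendix A.5.

The lower bound is the classical obstruction for $\ell_\infty^n$, which is already present for labelled points. Thus forgetting the labels costs at most a further logarithmic factor.

## 4 Applications

### 4.1 Learning and retrieval on point clouds

Let $F$ be the map of Theorem 1, scaled to be 1-Lipschitz, and let $D$ be its distortion. By McShane's extension theorem, every real-valued target that is 1-Lipschitz for $W_2$ can be written as $g\circ F$, where $g$ is $D$-Lipschitz on the feature space. By the Johnson–Lindenstrauss lemma [11], any $N$ clouds can be represented in $\mathbb R^{O(\log N)}$ with distortion $2D$. Nearest neighbours in that representation are $2D$-approximate nearest neighbours for $W_2$.

### 4.2 Persistence diagrams

A persistence diagram is a finite multiset in an open half-plane. Two diagrams are compared by a partial matching. A matched pair pays its Euclidean distance, and an unmatched point pays its distance to the boundary. The distance $d_p$ is the least $\ell_p$ norm of these payments.

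**Corollary 1 (Persistence diagrams).** *Diagrams with at most $n$ points embed in Hilbert space with distortion $O(n^{1/4}\log^{5/4}n)$ for $d_2$. For $d_\infty$, the optimal distortion lies between $\sqrt n$ and $C\sqrt n\log n$.*

*Proof.* See Appendix A.6.

## 5 Limitations

We do not determine the optimal exponent for $W_2$. Theorem 1 shows that it is at most $1/4$, and we prove no polynomial lower bound. Our feature space is infinite-dimensional, and we give no efficient algorithm for evaluating the kernel, whereas sorting-based embeddings are finite-dimensional and fast. The constants are not optimised, and we report no experiments.

## 6 Conclusion

The $\sqrt n$ barrier for permutation-invariant embeddings is specific to the architecture. Using the orbit-averaged kernel to select a reference cloud lowers the exponent to $1/4$ for the 2-Wasserstein distance, and attains the optimal exponent for the bottleneck distance. Whether the 2-Wasserstein distance admits distortion $n^{o(1)}$ remains open.

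## A Proofs

We use the following standard facts from convex analysis [21]. For a finite convex function $f$ on a Euclidean space, let $P(w)$ minimise $f(x)+\frac12|x-w|^2$, and let $M(w)$ be the minimum value. Then $P(w)=x$ if and only if $w-x\in\partial f(x)$. The function $M$ is differentiable with $\nabla M=I-P$. Finally, $P$ is firmly nonexpansive:

$$
|Pw-Pw'|^2+|(I-P)w-(I-P)w'|^2\le|w-w'|^2.\tag{4}
$$

Equivalently, $I-2P$ is 1-Lipschitz.

### A.1 Proof of Proposition 1 (the invariant kernel as a stable law)

The function $k(\sigma X,\cdot)$ is the density of $\sigma X+\tau Z$, which has the same law as $\sigma(X+\tau Z)$. Averaging over $\sigma$ gives (1).

For (2), label $X'$ so that $\|X-X'\|=W_2(X,X')$. By the Cauchy–Schwarz inequality,

$$
\sqrt{k_G(X,Y)k_G(X',Y)}\ge\frac1{|G|}\sum_\sigma\sqrt{k(\sigma X,Y)k(\sigma X',Y)}.
$$

Completing the square shows that

$$
\int\sqrt{\gamma_u(z-a)\gamma_u(z-b)}\,dz=e^{-|a-b|^2/(8u)}.\tag{5}
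$$

Hence each summand integrates to $e^{-\|X-X'\|^2/(8\tau^2)}=e^{-mW_2(X,X')^2}$. ∎

### A.2 Proof of Proposition 2: guarantees at one scale

Throughout this section, $W=W_2(X,X')$. The clouds are labelled optimally, so that $v_i=x_i'-x_i$ satisfies $\sum_i|v_i|^2=W^2$.

#### A.2.1 Stability of the two distances

**Lemma 1.** *We have $h(X,X')^2\le W^2/2$. For every cloud $Y$,*

$$
s_Y(X,X')^2\le\sum_i|v_i|^2\exp\big(2|v_i|^2+2|x_i-y_i|^2\big).\tag{6}
$$

*Proof.* By the Cauchy–Schwarz inequality and (5),

$$
\Big\|\sqrt{\rho_X^u}-\sqrt{\rho_{X'}^u}\Big\|_{L^2}^2=2n-2\int\sqrt{\rho^u_X\rho^u_{X'}}\le2\sum_i\big(1-e^{-|v_i|^2/(8u)}\big)\le\frac{W^2}{4u}.
$$

Integrating against $\sqrt u\,du$ proves the first claim.

For $\varphi\in\mathcal T$, moving each point along its segment gives

$$
\int\varphi\,(\rho_{X'}-\rho_X)=\int_0^1\sum_i\int\langle\nabla\varphi(z),v_i\rangle\,\gamma_1(z-x_i-\theta v_i)\,dz\,d\theta.
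$$

Multiply and divide the $i$-th integrand by $\sqrt{\gamma_1(z-y_i)}$, and apply the Cauchy–Schwarz inequality jointly in $(\theta,i,z)$. Since $\int\gamma_1(z-a)^2/\gamma_1(z-b)\,dz=e^{|a-b|^2}$, we obtain

$$
\Big(\int\varphi\,(\rho_{X'}-\rho_X)\Big)^2\le\Big(\int|\nabla\varphi|^2\rho_Y\Big)\int_0^1\sum_i|v_i|^2e^{|x_i+\theta v_i-y_i|^2}\,d\theta.
$$

The bound $|x_i+\theta v_i-y_i|^2\le2|v_i|^2+2|x_i-y_i|^2$ gives (6). ∎

#### A.2.2 The kernel is well defined

Fix $Y$. By Lemma 1, the functional $\varphi\mapsto\int\varphi\,(\rho_X-\rho_Y)$ is bounded for the Hilbert seminorm $(\int|\nabla\varphi|^2\rho_Y)^{1/2}$. Let $\xi_Y(X)$ be its Riesz representative in the completion of $\mathcal T$ modulo constants. Then

$$
s_Y(X,X')=\|\xi_Y(X)-\xi_Y(X')\|.
$$

We also have

$$
s_Y(X,X')^2=\sup_{\varphi\in\mathcal T}\Big\{2\int\varphi\,(\rho_{X'}-\rho_X)-\int|\nabla\varphi|^2\rho_Y\Big\}.
$$

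This is a supremum of continuous functions of $Y$, so it is measurable. It is invariant in each of $X$, $X'$ and $Y$.

The distance $h$ is Hilbertian by definition. Gaussian functions of Hilbertian distances are positive semidefinite, and this property is preserved by products and integrals. Hence $K$ is positive semidefinite. Total invariance and $K(X,X)=1$ follow from (3).

#### A.2.3 Nearby clouds

We prove part 1. Since $K\ge0$, we may assume that $W\le1$. For a standard Gaussian $\zeta\in\mathbb R^m$, Bernoulli's inequality gives

$$
\mathbb E\,e^{2\tau^2|\zeta|^2}=\Big(1-\frac1{2m}\Big)^{-m/2}\le\sqrt2.
$$

By (1) and (6),

$$
\int s_Y(X,X')^2\,k_G(X,Y)\,dY\le\sqrt2\,e^2W^2\le11W^2.
$$

The same holds with $k_G(X',Y)$, by symmetry. Write $a(Y)=\sqrt{k_G(X,Y)k_G(X',Y)}$, which is at most the average of the two densities. Using (2), Lemma 1 and $1-e^{-t}\le t$, we obtain

$$
1-K\le mh^2+\Big(1-\int a\Big)+\int a\,s_Y^2\le\frac{mW^2}2+mW^2+11W^2\le13mW^2.
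$$

#### A.2.4 A smooth separating potential

**Lemma 2.** *There is $\varphi\in\mathcal T$ with 1-Lipschitz gradient such that*

$$
\sum_i\big(\varphi(x_i')-\varphi(x_i)\big)\ge\frac{W^2}4,\qquad\sum_i|\nabla\varphi(x_i)|^2\le W^2.
$$

*Proof.* The identity permutation maximises $\sum_i\langle x_i,x'_{\sigma(i)}\rangle$. By duality for the assignment problem, there are numbers $\alpha_i,\beta_l$ with $\alpha_i+\beta_l\ge\langle x_i,x_l'\rangle$ for all $i,l$, and with equality when $l=i$. The convex function

$$
f(x)=\max_l\{\langle x,x_l'\rangle-\beta_l\}
$$

therefore has $x_i'\in\partial f(x_i)$. Its proximal map satisfies $P(x_i+x_i')=x_i$.

Set $\varphi(z)=\frac12M(2z)-\frac12|z|^2$. Then $\nabla\varphi(z)=\frac12(I-2P)(2z)$, which is 1-Lipschitz. At the midpoint $z_i=(x_i+x_i')/2$, we have $\nabla\varphi(z_i)=v_i/2$. Consequently $|\nabla\varphi(x_i)|\le|v_i|$, and

$$
\varphi(x_i')-\varphi(x_i)=\int_{-1/2}^{1/2}\langle\nabla\varphi(z_i+\theta v_i),v_i\rangle\,d\theta\ge\frac{|v_i|^2}2-|v_i|^2\int_{-1/2}^{1/2}|\theta|\,d\theta=\frac{|v_i|^2}4.
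$$

Summing over $i$ completes the proof. ∎

**Lemma 3.** *For every cloud $Y$,*

$$
\frac{W^2}4\le m\sqrt{2n}\;h(X,X')+s_Y(X,X')\sqrt{2W^2+2W_2(X,Y)^2+2nm}.\tag{7}
$$

*Proof.* Take $\varphi$ from Lemma 2. It has at most quadratic growth, and its weak Laplacian satisfies $|\Delta\varphi|\le m$ almost everywhere. Since $\partial_u\gamma_u=\frac12\Delta\gamma_u$,

$$
\sum_i\big(\varphi(x_i')-\varphi(x_i)\big)=\int\varphi\,(\rho_{X'}-\rho_X)-\frac12\int_0^1\!\!\int\Delta\varphi\,(\rho^u_{X'}-\rho^u_X)\,dz\,du.\tag{8}
$$

Both smoothed clouds have mass $n$, so

$$
\|\rho^u_{X'}-\rho^u_X\|_{L^1}\le2\sqrt n\,\Big\|\sqrt{\rho^u_{X'}}-\sqrt{\rho^u_X}\Big\|_{L^2}.
$$

Apply the Cauchy–Schwarz inequality in $u$, using $\int_0^1u^{-1/2}du=2$. The last term of (8) is then at most $m\sqrt{2n}\,h(X,X')$ in absolute value.

For the other term, label $Y$ so that $\|X-Y\|=W_2(X,Y)$. As $\nabla\varphi$ is 1-Lipschitz,

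$$
\begin{aligned}
\int|\nabla\varphi|^2\rho_Y=\sum_i\mathbb E|\nabla\varphi(y_i+\zeta)|^2
&\le2\sum_i|\nabla\varphi(x_i)|^2+2\sum_i\big(|y_i-x_i|^2+m\big)\\
&\le2W^2+2W_2(X,Y)^2+2nm.
\end{aligned}
$$

The definition of $s_Y$ now bounds the first term on the right of (8), and (7) follows. ∎

#### A.2.5 Distant clouds

For part 2, suppose that $W^2\ge256\sqrt{nm}$. If $mh^2\ge1$, then $K\le e^{-1}<3/5$. Otherwise,

$$
m\sqrt{2n}\,h\le\sqrt{2nm}\le W^2/8.
$$

Consider any $Y$ with $W_2(X,Y)^2\le n$. The square root in (7) is at most

$$
\sqrt{2W^2+4nm}\le W^2\sqrt{\frac2{256}+\frac4{256^2}}\le\frac{W^2}8.
$$

Hence (7) gives $s_Y(X,X')\ge1$.

We have $\mathbb E\|\tau Z\|^2=n/8$. By (1) and Markov's inequality, the set of $Y$ with $W_2(X,Y)^2>n$ has probability at most $1/8$ under $k_G(X,\cdot)$. The Cauchy–Schwarz inequality then gives

$$
K(X,X')\le\Big(\int e^{-2s_Y(X,X')^2}k_G(X,Y)\,dY\Big)^{1/2}\le\Big(\frac18+e^{-2}\Big)^{1/2}<\frac35.
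$$

For part 3, let $E=\{Y:W_\infty(X,Y)\le r\}$. Gaussian concentration gives $\mathbb P(|\zeta|>\sqrt m+t)\le e^{-t^2/2}$. By a union bound over the $n$ points, $E^c$ has probability at most $1/16$ under $k_G(X,\cdot)$.

Every $Y\in E$ has $W_\infty(X',Y)>r$, so the same argument shows that $E$ has probability at most $1/16$ under $k_G(X',\cdot)$. Applying the Cauchy–Schwarz inequality separately on $E$ and $E^c$ gives $K\le\int a\le\frac14+\frac14<\frac35$. ∎

### A.3 Proof of Proposition 3: from one scale to all scales

#### A.3.1 Convex clustering on the line

For $x\in\mathbb R^n$ and $\lambda>0$, let $Q_\lambda x$ be the minimiser over $q$ of

$$
\frac12|q-x|^2+\lambda\sum_{i<l}|q_i-q_l|.
$$

This is a proximal map, so it satisfies (4). It commutes with permutations and fixes $0$. Write $R_\lambda=I-Q_\lambda$.

**Lemma 4.** *Let $q=Q_\lambda x$ and $b=R_\lambda x$. Then:*

1. *$|b_i|\le n\lambda$ for every $i$;*
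2. *if $q_i>q_l$, then $b_i-b_l\ge2\lambda$;*
3. *$Q_\mu Q_\lambda=Q_{\lambda+\mu}$ for every $\mu>0$.*

*Proof.* Let $\operatorname{Sign}$ be the subdifferential of the absolute value. The minimiser is characterised by the existence of numbers $\epsilon_{il}=-\epsilon_{li}\in\operatorname{Sign}(q_i-q_l)$ with

$$
x_i-q_i=\lambda\sum_{l\ne i}\epsilon_{il}.
$$

Part 1 follows immediately.

If $q_i>q_l$, then $\epsilon_{il}-\epsilon_{li}=2$. Monotonicity of $\operatorname{Sign}$ gives $\epsilon_{ij}\ge\epsilon_{lj}$ for every $j\notin\{i,l\}$. This proves part 2, and also shows that $x_i>x_l$.

Now let $\tilde q=Q_\mu q$, with certificate $\tilde\epsilon$. By the preceding observation, $\tilde q_i>\tilde q_l$ implies $q_i>q_l$. Hence $\epsilon_{il}\in\operatorname{Sign}(\tilde q_i-\tilde q_l)$ for every pair. The numbers $(\lambda\epsilon_{il}+\mu\tilde\epsilon_{il})/(\lambda+\mu)$ therefore certify that $\tilde q=Q_{\lambda+\mu}x$. ∎

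Extend $Q_\lambda$ and $R_\lambda$ to clouds by applying them separately to each of the $m$ coordinates. Let $SX$ be obtained by sorting each coordinate separately. Sorting is 1-Lipschitz, by the rearrangement inequality, and $S$ is invariant.

**Lemma 5.** *For $p\in\{2,\infty\}$, if $W_p(R_\lambda X,R_\lambda X')<\lambda$, then*

$$
W_p(X,X')<\lambda+\|SX-SX'\|.
$$

*Proof.* Relabel $X'$ so that the identity is an optimal matching between $R_\lambda X$ and $R_\lambda X'$. Fix a coordinate, and write its values in the two clouds as $x=q+b$ and $x'=q'+b'$, as in Lemma 4. Then $|b_i-b_i'|<\lambda$ for all $i$.

Suppose that $q_i'>q_l'$. Lemma 4 gives $b_i'-b_l'\ge2\lambda$, so $b_i>b_l$. Applying Lemma 4 again excludes $q_i<q_l$. Thus $(q_i-q_l)(q_i'-q_l')\ge0$ for all $i,l$, and a single permutation sorts both $q$ and $q'$. Since $Q_\lambda$ commutes with permutations and is 1-Lipschitz,

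$$
|q-q'|=|\operatorname{sort}q-\operatorname{sort}q'|\le|Q_\lambda\operatorname{sort}x-Q_\lambda\operatorname{sort}x'|\le|\operatorname{sort}x-\operatorname{sort}x'|.
$$

Squaring and summing over coordinates gives $\|Q_\lambda X-Q_\lambda X'\|\le\|SX-SX'\|$. Now use the identity matching and $X=R_\lambda X+Q_\lambda X$. ∎

#### A.3.2 The multiscale map

For $j\in\mathbb Z$, put $T_j=Q_{2^{j-L}}-Q_{2^j}$ and $t_j=2^{j-1}$. Define

$$
F_0(X)=SX\;\oplus\;\bigoplus_{j\in\mathbb Z}t_j\big(\Psi(T_jX/t_j)-\Psi(0)\big).
$$

Each $T_j$ commutes with relabelling, so $F_0$ is invariant.

**Upper bound.** Let $A_j=\|Q_{2^j}X-Q_{2^j}X'\|^2$. By Lemma 4(3) and (4), this sequence is nonincreasing and lies in $[0,\|X-X'\|^2]$. We also have $T_j=R_\mu Q_{2^{j-L}}$ with $\mu=2^j-2^{j-L}$. Therefore (4) gives

$$
\|T_jX-T_jX'\|^2\le A_{j-L}-A_j.
$$

The right-hand side telescopes, and its sum over $j$ is at most $L\|X-X'\|^2$. Hence

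$$
\|F_0(X)-F_0(X')\|^2\le(1+L)\|X-X'\|^2.
$$

Taking $X'=0$ shows that $F_0(X)$ has finite norm. By invariance, we may replace $\|X-X'\|$ by $W_2(X,X')$.

**Lower bound.** Let $w=W_p(X,X')>0$. If $\|SX-SX'\|>w/2$, then the first component already has distance at least $w/(8D)$.

Otherwise, choose $j$ with $\lambda=2^j\in(w/4,w/2]$. Lemma 5 forces $W_p(R_\lambda X,R_\lambda X')\ge\lambda$. By Lemma 4(1) and the choice of $L$,

$$
\|T_jX-R_\lambda X\|=\|R_{2^{j-L}}X\|\le n^{3/2}m^{1/2}\,2^{j-L}\le\lambda/4,
$$

and the same holds for $X'$. Thus $W_p(T_jX,T_jX')\ge\lambda/2=t_j$. By the hypothesis on $\Psi$, the $j$-th component has distance at least $t_j/D\ge w/(8D)$.

The map $F=F_0/\sqrt{1+L}$ satisfies both claimed bounds. ∎

### A.4 Proof of Theorem 1: upper bound on distortion

Set $m=\min\{d,\lceil4\log(2n^2)\rceil\}$, so that $L=O(\log n)$. Let $\Phi$ be a feature map of $K$ on $(\mathbb R^m)^n$. By Proposition 2,

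$$
\|\Phi(X)-\Phi(X')\|^2=2-2K(X,X')\le26\,m\,W_2(X,X')^2.
$$

This squared distance is at least $4/5$ whenever $W_p(X,X')\ge\theta_p$, where $\theta_2=16(nm)^{1/4}$ and $\theta_\infty=3r$. Hence

$$
\Psi_p(X)=\frac{\Phi(\theta_pX)}{\theta_p\sqrt{26m}}
$$

satisfies the hypotheses of Proposition 3 with $D=6\theta_p\sqrt m$. We obtain invariant maps $F_p$ such that

$$
W_p(X,X')/D_p\le\|F_p(X)-F_p(X')\|\le W_2(X,X'),\tag{9}
$$

where

$$
D_2\le Cn^{1/4}m^{3/4}\sqrt{\log n},\qquad D_\infty\le C\log n.
$$

If $m=d$, this proves the theorem.

Otherwise, let $\Gamma$ be an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries. When $d=\infty$, the series defining $\Gamma v$ converges almost surely for each fixed $v$. Map $X$ to the Hilbert-space-valued random variable $F_p(\Gamma X)$, where $\Gamma$ acts on each point, and use the $L^2$ norm over $\Gamma$.

Fixing an optimal matching gives $\mathbb E\,W_2(\Gamma X,\Gamma X')^2\le W_2(X,X')^2$. The upper bound in (9) is therefore preserved.

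For $v\ne0$, the Chernoff bound for a $\chi^2_m$ variable gives

$$
\mathbb P\big(|\Gamma v|<|v|/2\big)\le\big(e^{3/4}/4\big)^{m/2}\le e^{-m/4}\le\frac1{2n^2}.
$$

With probability at least $1/2$, all $n^2$ distances $|x_i-x_l'|$ retain at least half of their value. On that event, $W_p(\Gamma X,\Gamma X')\ge W_p(X,X')/2$. Thus (9) holds in dimension $d$ with $D_p$ multiplied by $2\sqrt2$. Taking $p=2$ completes the proof. ∎

### A.5 Proof of Theorem 2: bounds for the bottleneck distance

The upper bound follows from (9) with $p=\infty$, which we have established in every dimension, together with $W_2\le\sqrt n\,W_\infty$.

For the lower bound, take $u\in(-1,1)^n$ and let $X(u)$ have points $(10i+u_i)e_1$. Then $W_\infty(X(u),X(u'))=\|u-u'\|_\infty$. Suppose that $F$ has distortion $D$.

By Rademacher's theorem for Hilbert-valued maps, $u\mapsto F(X(u))$ is differentiable at some point. Its derivative $J$ satisfies $\|v\|_\infty/D\le\|Jv\|\le\|v\|_\infty$. For a vector $\varepsilon$ of independent uniform signs,

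$$
1\ge\mathbb E\|J\varepsilon\|^2=\sum_{i=1}^n\|Je_i\|^2\ge n/D^2.
$$

Hence $D\ge\sqrt n$. ∎

### A.6 Proof of Corollary 1: persistence diagrams

Write points of the half-plane as $z=(c,t)$, where $t$ is the distance to the boundary. Identify the boundary with one point $*$, and define

$$
\delta(z,z')=\min\{|z-z'|,\,t+t'\},\qquad\delta(z,*)=t.
$$

Pad each diagram to $2n$ points with copies of $*$. Then $d_p$ equals the optimal matching distance for $\delta$. Indeed, every partial matching extends to a bijection of the padded diagrams at no greater cost. Conversely, a pair paying $t+t'$ can be left unmatched without increasing the $\ell_p$ cost.

Define $\eta(*)=0$, and let $\eta(z)\in L^2(\mathbb R)$ be $t$ times the square root of the density of $\mathcal N(c,t^2)$. Then $\|\eta(z)\|=t$, and a Gaussian integral gives

$$
\|\eta(z)-\eta(z')\|^2=(t-t')^2+2tt'\big(1-e^{-B}\big),
$$

where

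$$
B=\frac12\log\Big(1+\frac{(t-t')^2}{2tt'}\Big)+\frac{(c-c')^2}{4(t^2+t'^2)}.
$$

Assume that $t'\le t$, and write $\asymp$ for equality up to absolute constant factors. If $t'\le t/2$, then $\|\eta(z)-\eta(z')\|\asymp t\asymp\delta(z,z')$. Otherwise $B\asymp|z-z'|^2/t^2$, so

$$
\|\eta(z)-\eta(z')\|\asymp\min\{t,|z-z'|\}\asymp\delta(z,z').
$$

Thus $\eta$ turns diagrams into clouds of $2n$ points in a separable Hilbert space, with constant distortion. Theorems 1 and 2 with $d=\infty$ give the upper bounds.

For the lower bound, the diagrams $\{(10i+u_i,\,100)\}_{i=1}^n$ with $u\in(-1,1)^n$ have $d_\infty=\|u-u'\|_\infty$. The argument of Appendix A.5 then applies. ∎
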